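# Decision Trees and Ensembles: Optimal Exponents for Resolution and Cutting Planes Proofs of Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zantema decides equivalence of two decision trees of size $n$ by a case analysis of $O(n^2)$ steps, and suggests extending this to majority ensembles of a fixed number $k$ of trees. We determine how far reasoning of this kind can be improved when trees are encoded by one clause per leaf. Equivalence of two such ensembles always has a resolution proof of length $O(n^{k+1})$. For every fixed $k\ge1$ and $\varepsilon>0$ we construct equivalent ensembles for which every resolution proof, and even every cutting planes proof, has length at least $n^{k+1-\varepsilon}$. The trees have depth at most $\log_2 n$.

For single trees the exponent 2 is therefore optimal in these proof systems, although algebraic methods achieve a smaller one. The two trees in this case are nearly of minimal size, and every derivation of one from the other by Zantema's four equations creates at least $n^{2-\varepsilon}$ nodes.

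## 1 Introduction

A learning algorithm that returns a decision tree chooses one of many representations of its hypothesis. Two trees representing the same hypothesis are called *equivalent*, and they need not look alike. For example, write $p(T,U)$ for the tree that continues with $T$ if $p$ holds and with $U$ otherwise, and let a literal stand for a tree with one node. Then

$$p_0\big(p_1(\neg q_0,\neg q_1),\,p_1(q_1,q_0)\big)\qquad\text{and}\qquad q_0\big(q_1(\neg p_0,\neg p_1),\,q_1(p_1,p_0)\big)$$

are equivalent, although the first tree mostly tests $p$'s and the second mostly tests $q$'s.

Zantema [20], following earlier work of Cockett [6], decides equivalence by running through one tree and simplifying the other along the way. The cost is quadratic. The recent algorithms in [13, 14] also have bounds in terms of the product of the two sizes. At the end of [20] a polynomial algorithm is anticipated for *ensembles* of fixed cardinality, in which several trees take a majority vote.

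There are many ways to try to speed up such a case analysis. One can choose the attributes in a better order, learn and reuse clauses, or reason with linear inequalities. A successful run then yields a *resolution* proof [3], or more generally a *cutting planes* proof. We show that, for the encoding with one clause per leaf, none of this lowers the exponent. The optimal exponent in both systems is 2 for single trees and $k+1$ for ensembles of $k$ trees. The lower bounds are unconditional and the examples are explicit.

A restriction on the method is necessary, because equivalence can also be expressed as a polynomial identity. The randomized test of Blum, Chandra and Wegman [4] decides it in nearly linear time. For ensembles this gives time about $n^k$, by first merging each ensemble into one tree. A recent lemma of Braulov, Filmus and Smal [5, Lemma 3.1], applied to the difference of two trees, gives an algebraic certificate with $O(n^{1.71})$ terms. Our result shows that resolution and cutting planes can match neither improvement.

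The closest earlier lower bounds that we know concern *hitting formulas*, in which every assignment falsifies exactly one clause. Two equivalent trees give rise to such a formula. Filmus et al. [9] prove quasi-polynomial lower bounds for hitting formulas in tree-like resolution. Their bounds do not apply to general resolution, and their formulas cannot come from two small trees, since those have quadratic proofs. We know of no earlier superlinear resolution lower bound for equivalence of two trees.

The main new ingredient is an extreme version of the example above. It is a function of two blocks of attributes. Once either block is known, a small fraction of the other determines the value. Yet the value is never determined while a small fraction of each block is unknown. We build it from Ambainis's function [1, 15] by an unbalanced choice of the blocks, followed by Razborov's technique of substituting overlapping parities [17]. Copies of it are placed on the edges of a Tseitin formula [19], and a known lifting technique [7, 10, 12] finishes the argument.

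Section 2 fixes the notation and Section 3 states the bounds. The function is constructed in Section 4, and the lower bound is proved in Sections 5 and 6. Section 7 returns to single trees.

## 2 Basic definitions

All attributes are binary. We write 1 for true, 0 for false, $\oplus$ for addition modulo 2, and $[m]$ for $\{1,\dots,m\}$. The *size* of a tree is its number of internal nodes. As in [20], a tree is *clean* if no path tests an attribute twice.

An *ensemble* of cardinality $k$ is a sequence $\mathbf T=(T_1,\dots,T_k)$ of trees. It yields 1 on an instance if more than $k/2$ of its trees do. Two ensembles are *equivalent* if they yield the same value on all instances. For $k=1$ this is equivalence of trees.

A *clause* is a disjunction of literals on distinct variables, and its *width* is its number of literals. Let $T$ be a tree and let $a$ be a new variable, its *vote*. Every leaf of $T$ that is reached by some instance gives a *leaf clause*: if all tests on the path to the leaf have the indicated outcomes, then $a$ equals the label of the leaf. This encoding is used, for instance, in [11].

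For two ensembles $\mathbf T,\mathbf U$ of cardinality $k$, the formula $\mathsf{diff}(\mathbf T,\mathbf U)$ consists of

- the leaf clauses of $T_i$ with vote $a_i$ and of $U_i$ with vote $b_i$, for $i\in[k]$, and
- for each assignment to the $2k$ votes in which the two majorities agree, the clause excluding that assignment.

It is unsatisfiable exactly when $\mathbf T$ and $\mathbf U$ are equivalent.

A *resolution derivation* from a formula is a sequence of clauses. Each one belongs to the formula, or is obtained from an earlier clause by adding literals (*weakening*), or is $C\vee C'$ for earlier clauses $C\vee p$ and $C'\vee\neg p$. It is a *refutation* if it ends in the empty clause.

A clause can be read as the inequality saying that the sum of its literals is at least 1, where $\neg p$ means $1-p$. A *cutting planes refutation* is a sequence of linear inequalities with real coefficients, called *lines*. Each line is a clause of the formula or is implied, over 0/1 assignments, by at most two earlier lines. The last line has no 0/1 solution. This is the semantic version of the system; it includes both the usual syntactic version and resolution. The *length* of a refutation is its number of lines.

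We use one standard fact. Suppose that a decision tree with $L$ leaves tests variables of a formula until the outcomes falsify one of its clauses. Then the formula has a resolution refutation of length $O(L)$, obtained by deriving the negations of the paths from the leaves upwards. We call such a tree a *search tree*. A run of the algorithm of [20] on equivalent trees traces out a search tree for $\mathsf{diff}(T,U)$, apart from the tests on the two votes.

## 3 Proving equivalence

The upper bound is a direct extension of the product construction of [6, 20].

**Proposition 1.** *Let $\mathbf T,\mathbf U$ be equivalent ensembles of $k$ trees, each of size at most $n$. Then $\mathsf{diff}(\mathbf T,\mathbf U)$ has a resolution refutation of length $O(4^k(n+1)^{k+1})$.*

*Proof.* We describe a search tree. First test all votes. If the majorities agree, a clause is falsified. Otherwise assume by symmetry that the $a_i$ have majority 1. Choose $\lfloor k/2\rfloor+1$ trees $T_i$ with $a_i=1$ and $k-\lfloor k/2\rfloor$ trees $U_i$ with $b_i=0$, and evaluate these $k+1$ trees one after another. If all of them agreed with their votes, the ensembles would differ. Hence a leaf clause is falsified. □

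Our main theorem says that the exponent cannot be lowered.

**Theorem 2.** *Fix $k\ge1$ and $\varepsilon>0$. For every sufficiently large $n$ there are equivalent ensembles $\mathbf T,\mathbf U$ of cardinality $k$, over at most $n^\varepsilon$ attributes, such that*

- *all their trees are clean and have depth at most $\log_2 n$, hence size less than $n$, and*
- *every cutting planes refutation of $\mathsf{diff}(\mathbf T,\mathbf U)$, in particular every resolution refutation, has length at least $n^{k+1-\varepsilon}$.*

The proof takes up the next three sections.

## 4 Two ways to evaluate one function

Call a function $f(x,y)$ of two blocks of variables *$d$-shallow* if fixing either block, in any way, leaves a function with a decision tree of depth at most $d$.

Both trees in the introduction represent

$$g(p_0,p_1,q_0,q_1)=p_0\oplus q_0\oplus(p_0\oplus p_1)(q_0\oplus q_1)=p_0\oplus q_{p_0\oplus p_1}=q_0\oplus p_{q_0\oplus q_1}.$$

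Up to renaming and negation this is Ambainis's function [1]. It is known that many variables must be fixed to make its iterates constant [15, 18]. The first lemma adds that the variables of an iterate can be divided so that it is much shallower than this number.

**Lemma 3.** *For every $j\ge1$ there is an $8^j$-shallow function $G$, on two blocks of $16^j$ variables each, that remains non-constant whenever fewer than $9^j$ variables are fixed.*

*Proof.* Let $G_0$ be a single variable, and let $G_{h+1}$ be $g$ applied to four copies of $G_h$ on disjoint variables.

Fixing two arguments never makes $g$ constant. If both $p$'s or both $q$'s are fixed, a literal remains. Otherwise the remaining polynomial contains the product of the two free arguments. It follows by induction that fixing fewer than $3^h$ variables leaves $G_h$ non-constant. Indeed, at most two of its four copies of $G_{h-1}$ have $3^{h-1}$ or more fixed variables, and the other copies can take both values independently.

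Every variable of $G_h$ has a *type* in $\{p,q\}^h$, recording at each level whether it lies in a $p$-argument or a $q$-argument. Let the *$p$-tree* for $G_h$ recursively evaluate both $p$-arguments and then the one $q$-argument that is needed. By induction, on every input it tests exactly $2^i$ variables of each type having $i$ letters $p$. The *$q$-tree* is defined symmetrically.

Take $G=G_{2j}$. Put a variable in the first block if its type has at least $j$ letters $p$, and in the second block otherwise. There are $4^j$ types. So on every input the $p$-tree tests at most $4^j2^j=8^j$ variables of the second block, and the $q$-tree tests at most $8^j$ variables of the first block. Hence $G$ is $8^j$-shallow. Finally, add dummy variables to give both blocks $16^j$ variables. □

We need the number of variables that must be fixed to be almost the size of a whole block. To achieve this we substitute overlapping parities for the variables. The next lemma provides them by a closure argument of the kind used in [17]. Matrices are over the field with two elements.

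**Lemma 4.** *Let $M,d\ge1$ and $\ell\ge2$ be integers, and put $Q=\ell d$ and $r=Q^M$. There is an $M\times r$ matrix $H$, with $r/Q$ ones in each row, having the following property.*

*For every set $I$ of at least $r/\ell$ columns there is a set $Z$ of at most $2Q\ln\ell$ rows such that, whenever $u\in\{0,1\}^M$ agrees with $Hx^*$ on $Z$ and $A$ is a set of at most $d$ rows, some $x$ agreeing with $x^*$ outside $I$ has $Hx$ agreeing with $u$ on $A$.*

*Proof.* Index the columns by $\omega\in[Q]^M$, and put $H_{i\omega}=1$ exactly when $\omega_i=1$. The entries of a uniformly random column are independent, and each is 1 with probability $1/Q$.

Restrict all rows to $I$, and start with $Z=\emptyset$. As long as there is a non-empty set of at most $d$ rows outside $Z$ whose sum lies in the span of the rows in $Z$, add that set to $Z$. Let $A_1,A_2,\dots$ be the sets added.

For every $s$ there is a set $B_s\subseteq A_1\cup\dots\cup A_{s-1}$ such that all columns $\omega\in I$ satisfy

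$$\bigoplus_{i\in A_s}H_{i\omega}=\bigoplus_{i\in B_s}H_{i\omega}.$$

Choose a column uniformly from all $r$ columns, and condition on its entries in $A_1\cup\dots\cup A_{s-1}$. These decide the earlier equations. With $e=|A_s|\le Q/2$, equation $s$ then holds with probability at most

$$\frac{1+(1-2/Q)^e}{2}\le1-\frac{e}{2Q}\le\exp\Big(-\frac{e}{2Q}\Big),$$

where we used $\exp(-\theta)\le1-\theta/2$ for $0\le\theta\le1$. Multiplying these bounds gives $1/\ell\le|I|/r\le\exp(-|Z|/(2Q))$. Hence $|Z|\le2Q\ln\ell$.

When the process has stopped, the restricted rows in $A\setminus Z$ are linearly independent modulo the span of those in $Z$. So by adding to $x^*$ a vector supported on $I$ we can prescribe the entries of $Hx$ in $A\setminus Z$ without changing those in $Z$. □

Together the two lemmas give the function announced in the introduction.

**Proposition 5.** *For every integer $\ell\ge2$ there are an integer $\rho\ge1$ and a function $f(x,y)$ on two blocks of $r=\ell\rho$ variables such that*

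1. *$f$ is $\rho$-shallow, and*
2. *$f$ remains non-constant under every partial assignment that leaves at least $\rho$ variables of each block free.*

*Proof.* Choose $j$ with $(9/8)^j>4\ell\ln\ell$. Take $G$ from Lemma 3, and $H$ from Lemma 4 with $d=8^j$ and $M=16^j$. Put $\rho=r/\ell$ and

$$f(x,y)=G(Hx,Hy).$$

An entry of $Hx$ or $Hy$ is found by $r/Q$ tests. Since $G$ is $d$-shallow and $dr/Q=\rho$, the first claim follows.

For the second claim, let $I,I'$ be the sets of free variables and let $(x^*,y^*)$ extend the partial assignment. Lemma 4 gives sets $Z,Z'$ with $|Z|+|Z'|\le4Q\ln\ell<9^j$. Let $b\in\{0,1\}$. By Lemma 3 there are $u,v$ with $G(u,v)=b$, where $u$ agrees with $Hx^*$ on $Z$ and $v$ agrees with $Hy^*$ on $Z'$.

Take a tree of depth at most $d$ for $G(\cdot,v)$, and let $A$ be the set of variables it tests on input $u$. Lemma 4 gives an $x$, agreeing with $x^*$ outside $I$, for which $Hx$ follows the same path. Hence $G(Hx,v)=b$. Repeating this with a tree for $G(Hx,\cdot)$ on input $v$ gives a $y$, agreeing with $y^*$ outside $I'$, with $G(Hx,Hy)=b$. So both values of $f$ occur. □

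## 5 Ensembles requiring wide clauses

Fix $k\ge1$ and $\ell>3k$, and take $f,\rho,r$ from Proposition 5. Put

$$N=(k+1)r,\qquad D=r+k\rho,\qquad W=(k+1)(r-k\rho),\qquad k'=\lfloor k/2\rfloor.$$

Since $\ell>3k$, we have $D<W$.

We use $N$ attributes, divided into blocks $x^0,\dots,x^k$ of size $r$. For $c<c'$ put $e_{cc'}=e_{c'c}=f(x^c,x^{c'})$. Define

$$F_c=\bigoplus_{c'\ne c}e_{cc'}\quad\text{for }c\ne1,\qquad F_1=(k'\bmod2)\oplus\bigoplus_{c'\ne1}e_{1c'}.$$

Every $e_{cc'}$ occurs in exactly two of these sums, so

$$F_0\oplus F_1\oplus\dots\oplus F_k=k'\bmod2.\tag{$*$}$$

Let $S_c$ be a clean tree for $F_c$ that first tests all of $x^c$ and then evaluates the $k$ terms $e_{cc'}$, each by at most $\rho$ tests in $x^{c'}$. Its depth is at most $D$.

**Lemma 6.** *The ensembles $(S_0,S_2,\dots,S_k)$ and $(S_1,S_2,\dots,S_k)$ are equivalent.*

*Proof.* The first tree affects the majority only if exactly $k'$ of $F_2,\dots,F_k$ are 1. In that case $F_0=F_1$ by $(*)$. □

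Fix votes $\tau_0,\dots,\tau_k$ with $\tau_0=1$, $\tau_1=0$ and exactly $k'$ ones among $\tau_2,\dots,\tau_k$. They give the two ensembles different majorities. Let $\Phi$ consist, for every $c$, of the negations of the paths of $S_c$ that end in a label different from $\tau_c$.

Call an index $c$ *wrong* for an instance $s$ if $F_c(s)\ne\tau_c$. By $(*)$ every instance has an odd number of wrong indices, so $\Phi$ is unsatisfiable. The next lemma allows a wrong index to be moved.

**Lemma 7.** *Let $s$ be an instance, let $c\ne c'$, and let $I,I'$ be sets of at least $k\rho$ attributes of $x^c$ and $x^{c'}$, respectively. Then $s$ can be changed within $I\cup I'$ so that $F_c$ and $F_{c'}$ change and all other $F_{c''}$ keep their values.*

*Proof.* Consider one of the $k-1$ other indices $c''$. With $x^{c''}$ fixed as in $s$, the term $e_{cc''}$ has a tree of depth at most $\rho$ over $x^c$. Remove from $I$ the attributes that this tree tests on $s$. Do the same for $e_{c'c''}$ and $I'$.

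After treating all $c''$, at least $\rho$ attributes remain in each set. By Proposition 5 they can be reassigned so that $e_{cc'}$ changes. No other term changes. □

We now move the wrong index while walking backwards through a refutation, as in the usual game for width [2].

**Lemma 8.** *Every resolution refutation of $\Phi$ contains a clause of width at least $W$.*

*Proof.* Suppose that all its clauses have width less than $W$. Each of them then omits more than $(k+1)k\rho$ attributes, and hence more than $k\rho$ attributes of some block.

Call a clause $C$ *open* if it is falsified by an instance having exactly one wrong index $c$, and $C$ omits more than $k\rho$ attributes of $x^c$.

The empty clause is open. Indeed, $r>k\rho$, and by Lemma 7 wrong indices can be removed in pairs until one remains.

No clause of $\Phi$ is open. If an instance falsifies a clause coming from $S_c$, then $c$ is wrong for it, and that clause mentions all of $x^c$.

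Now let $C$ be an open clause of the refutation, with instance $s$ and wrong index $c$. Then $s$ falsifies a premise $C'$ of $C$. At most one attribute occurs in $C'$ and not in $C$, so $C'$ omits at least $k\rho$ attributes of $x^c$. Choose $c'$ such that $C'$ omits more than $k\rho$ attributes of $x^{c'}$.

If $c'=c$, then $C'$ is open. Otherwise apply Lemma 7 to the attributes of $x^c$ and $x^{c'}$ that $C'$ omits. The new instance still falsifies $C'$, and its only wrong index is $c'$. Again $C'$ is open.

Thus every open clause of the refutation is preceded by another one, which is impossible. □

## 6 Width versus length

The ratio $W/D$ tends to $k+1$ as $\ell$ grows. It remains to turn this ratio into an exponent.

Let $m$ be a power of two, and call the attributes $z_1,\dots,z_N$. Replace $z_i$ by $\log_2m$ attributes encoding an *address* $\alpha_i\in[m]$ and by $m$ *data* attributes $\delta_{i,1},\dots,\delta_{i,m}$, with the meaning $z_i=\delta_{i,\alpha_i}$. For a clean tree $S$, let $S[m]$ be the tree that replaces each test of $z_i$ by reading $\alpha_i$ and then testing $\delta_{i,\alpha_i}$. It is clean, and its depth is that of $S$ multiplied by $\log_2(2m)$.

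Identify an address vector $\alpha\in[m]^N$ with the set $\{(i,\alpha_i):i\in[N]\}$. A *pointer* is a subset $\kappa$ of an address vector, and its *domain* is the set of indices $i$ occurring in it. Given data $\delta$, let $C(\kappa,\delta)$ be the clause that is false exactly when $z_i=\delta_{i,j}$ for all $(i,j)\in\kappa$.

Define the formula $\Phi[m]$ as follows. For every $C\in\Phi$ and every pointer $\kappa$ whose domain indexes the attributes of $C$, it contains the clause that is false exactly when $\kappa\subseteq\alpha$ and $C(\kappa,\delta)=C$. These clauses are precisely the negated paths of the trees $S_c[m]$ that end in a label different from $\tau_c$.

The next lemma is a lifting theorem in the sense of [10, 12]. Lifting to cutting planes with a tight exponent is due to de Rezende et al. [7]. We need only constant $N$, for which we include a short proof by the sunflower method of [16]. A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *core*. By the theorem of Erdős and Rado [8], any family of more than $s!\,t^s$ sets of size $s$ contains a sunflower with $t+1$ members.

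**Lemma 9.** *Put $t=\lceil3N2^N\ln m\rceil$ and $B=2^NN!\,t^N$. If $m\ge\max(4,2B)$, then every cutting planes refutation of $\Phi[m]$ has length at least $m^W/(2B^2)$.*

*Proof.* Call a pointer $\kappa$ *refuted under $\delta$* if $C(\kappa,\delta)$ has a resolution derivation from $\Phi$ in which all clauses have width less than $W$. By Lemma 8 the empty pointer is never refuted. By weakening, a pointer of size less than $W$ that contains a refuted pointer is itself refuted.

Consider a sunflower of $t$ pointers with a common domain. Let $J$ be the part of that domain outside the domain of the core. Each member reads from $\delta$ a pattern in $\{0,1\}^J$. Call $\delta$ *rich* for the sunflower if all patterns occur. If $\delta$ is rich and all members are refuted under $\delta$, then so is the core, by resolving on the attributes indexed by $J$.

The members read disjoint data bits outside the core. Hence a uniformly random $\delta$ fails to be rich with probability at most

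$$2^N(1-2^{-N})^t\le2^Nm^{-3N}.$$

Suppose now that there is a refutation of length $L<m^W/(2B^2)$. We construct sets $[m]^N=X_0\supseteq X_1\supseteq\dots\supseteq X_L$ and, for $\alpha\in X_v$, a pointer $\kappa_v(\alpha)\subseteq\alpha$ of size less than $W$. Each map $\kappa_v$ will take at most $B$ values. The construction does not depend on the data.

*Line $v$ is a clause of $\Phi[m]$.* Let $\kappa$ be its pointer, so $|\kappa|\le D<W$. Put $X_v=X_{v-1}$. Let $\kappa_v(\alpha)$ be $\kappa$ if $\kappa\subseteq\alpha$, and the empty pointer otherwise.

*Line $v$ is derived.* For $\alpha\in X_{v-1}$ let $\lambda(\alpha)$ be the union of the pointers $\kappa_u(\alpha)$ over the at most two premises $u$. Let $X_v$ consist of those $\alpha\in X_{v-1}$ with $|\lambda(\alpha)|<W$. The map $\lambda$ takes at most $B^2$ values, and a pointer of size at least $W$ lies in at most $m^{N-W}$ address vectors. So

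$$|X_{v-1}\setminus X_v|\le B^2m^{N-W}.$$

Since the line is linear, there are real functions $\mu,\nu$ such that $(\alpha,\delta)$ violates it exactly when $\mu(\alpha)<\nu(\delta)$. Treat the elements of $X_v$ in order of non-decreasing $\mu$, as follows.

> Start with $\kappa=\lambda(\alpha)$. While some $t$ previously assigned values of $\kappa_v$ have the same domain as $\kappa$ and form a sunflower whose core is a proper subset of $\kappa$, *record* this sunflower and replace $\kappa$ by its core. Then put $\kappa_v(\alpha)=\kappa$.

No $t+1$ values of $\kappa_v$ with a common domain form a sunflower, since the loop would not have stopped at the last of them to appear. By the Erdős–Rado theorem there are at most $N!\,t^N$ values per domain, and so at most $B$ in all. This completes the construction.

At most $LNm^N\le Nm^{2N}$ sunflowers are recorded. Since $Nm^{2N}\cdot2^Nm^{-3N}<1$, we can fix data $\delta$ that are rich for all of them.

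> **Claim.** If $\alpha\in X_v$ and $(\alpha,\delta)$ violates line $v$, then $\kappa_v(\alpha)$ is refuted under $\delta$.

We use induction on $v$ and, within one line, on the order in which address vectors are treated. If the line is a clause of $\Phi[m]$, then $C(\kappa_v(\alpha),\delta)$ belongs to $\Phi$.

Otherwise $(\alpha,\delta)$ violates a premise $u$. Then $\kappa_u(\alpha)$ is refuted, and therefore so is $\lambda(\alpha)$. Every $\alpha'$ treated before $\alpha$ has $\mu(\alpha')\le\mu(\alpha)<\nu(\delta)$. By induction, all previously assigned values of $\kappa_v$ are therefore refuted. By richness every core chosen in the loop is refuted too. This proves the claim.

By the bound on $L$ we have $|X_L|>m^N/2$. The non-empty values of $\kappa_L$ together lie in at most $Bm^{N-1}\le m^N/2$ address vectors. So $\kappa_L(\alpha)$ is empty for some $\alpha\in X_L$. Every assignment violates the last line, so by the claim the empty pointer is refuted, a contradiction. □

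All ingredients of the main theorem are now available.

*Proof of Theorem 2.* Choose $\ell>\max(3k,1/\varepsilon)$ so large that

$$\frac WD=(k+1)\frac{\ell-k}{\ell+k}>k+1-\varepsilon.$$

From here on $N,D,W$ are constants. Given $n$, let $m$ be the largest power of two with $(2m)^D\le n$, so that $m>n^{1/D}/4$. Put

$$\mathbf T=(S_0[m],S_2[m],\dots,S_k[m]),\qquad\mathbf U=(S_1[m],S_2[m],\dots,S_k[m]).$$

These ensembles are equivalent by Lemma 6. Their trees are clean and have depth at most $D\log_2(2m)\le\log_2n$. The number of attributes is $N(m+\log_2m)\le Nn^{1/D}$. Since $D>1/\varepsilon$, this is at most $n^\varepsilon$ for large $n$.

Take a cutting planes refutation of $\mathsf{diff}(\mathbf T,\mathbf U)$, and substitute $\tau_c$ for the vote of every occurrence of $S_c[m]$. The clauses on the votes become true, as do the leaf clauses whose label agrees with the vote. Their lines now follow from no premises. The other leaf clauses become the clauses of $\Phi[m]$.

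We thus obtain a refutation of $\Phi[m]$ of the same length. Since $B=O((\log m)^N)$, Lemma 9 applies for large $n$, and this length is

$$\Omega\big(n^{W/D}/(\log n)^{2N}\big).$$

For large $n$ this exceeds $n^{k+1-\varepsilon}$. □

The particular encoding of the majorities played no role. Any clauses on the votes and on further new variables, expressing that the majorities differ, disappear under a suitable substitution in the same way.

## 7 Consequences for single trees

In [20] equivalence is axiomatized by the equations

$$\begin{array}{ll}
(1)\quad p(x,x)=x,&(2)\quad p(q(x,y),q(z,w))=q(p(x,z),p(y,w)),\\
(3)\quad p(p(x,y),z)=p(x,z),\qquad&(4)\quad p(x,p(y,z))=p(x,z).
\end{array}$$

An *equational derivation* is a sequence of trees, each obtained from the previous one by applying one equation, in either direction, at one position. A step that increases the size by $i$ is said to *create* $i$ nodes. In particular, steps by equation (2) create none.

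The next corollary shows that our examples are not hard merely by being much larger than necessary, and that they are also hard for equational reasoning.

**Corollary 10.** *Fix $0<\varepsilon<1$. For every sufficiently large $n$ there are equivalent clean trees $T,U$ of depth at most $\log_2n$ such that*

1. *every tree equivalent to them has size at least $n^{1-\varepsilon}$, and*
2. *every equational derivation of $U$ from $T$ creates at least $n^{2-\varepsilon}$ nodes in total.*

*Proof.* Apply Theorem 2 with $k=1$ and $\varepsilon/2$. Every resolution refutation of $\mathsf{diff}(T,U)$ then has length at least $n^{2-\varepsilon/2}$. Let $a$ and $b$ be the votes of $T$ and $U$.

For the first claim, let $V$ be equivalent to $T$. A search tree tests $a$ and $b$ and, if they differ, evaluates $V$. If the result differs from $a$ it then evaluates $T$, and otherwise it evaluates $U$. This gives a refutation of length $O(n(\mathsf{size}(V)+1))$, and the claim follows.

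For the second claim, take a derivation creating $\gamma$ nodes. The absolute changes in size along it sum to at most $n+2\gamma$. We derive by resolution the leaf clauses, with vote $a$, of each successive tree.

Equations (2), (3) and (4) do not change the set of leaf clauses. A step between $p(V,V)$ and $V$ changes the size by $\mathsf{size}(V)+1$ and introduces at most $2(\mathsf{size}(V)+1)$ new leaf clauses. Each of these is a weakening of an old leaf clause or the resolvent on $p$ of two old ones.

Hence $O(n+\gamma)$ steps derive the leaf clauses of $U$ with vote $a$. Those with vote $b$ are already present, so testing $a,b$ and evaluating $U$ finishes the refutation in $O(n)$ further steps. Thus $n+\gamma=\Omega(n^{2-\varepsilon/2})$, which gives $\gamma\ge n^{2-\varepsilon}$ for large $n$. □

## 8 Conclusions and further research

For the encoding with one clause per leaf, the worst-case length of a proof that two ensembles of $k$ trees are equivalent is $n^{k+1-o(1)}$ for every fixed $k$, both in resolution and in cutting planes. Within these systems plain case analysis already attains the optimal exponent, even on trees of logarithmic depth.

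The lower bound concerns these proof systems and this encoding. It does not cover arbitrary algorithms, nor encodings with a variable for every internal node. Our trees contain many copies of the same subtrees, which such variables can exploit. It would be interesting to know whether other examples remain hard in that setting.

We have made no attempt to optimize the constants, and $n$ must be very large in terms of $\varepsilon$. Whether the $o(1)$ in the exponent can be removed remains open, already for $k=1$.
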